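\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Convex phase retrieval from the fewest possible measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PhaseLift recovers a complex signal from intensity measurements by solving a
semidefinite program. We ask whether it needs more measurements than injectivity
does. Let $\alpha$ be the number of ones in the binary expansion of $M-1$. For
every $M\geq2$, we construct $4M-3-\alpha$ vectors from which PhaseLift recovers
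every signal in $\C^M$. When $M=2^Jm+1$, with $\alpha\geq2$ and $J$ large in terms
of $m$, we lower this to $4M-2\alpha+c_\alpha$, where $c_\alpha\in\{-1,0,1\}$ is
determined by $\alpha\bmod4$, and we prove that no smaller ensemble is injective.
In these dimensions, the minimum number of measurements is therefore known
exactly, and a convex program attains it.
\end{abstract}

\section{Introduction}

An ensemble $\Phi=\{\varphi_j\}_{j=1}^N\subseteq\C^M$ is \textit{injective} if the
intensities $|\langle x,\varphi_j\rangle|^2$ determine every $x\in\C^M$ up to a
unimodular scalar. These intensities are the entries of $\mathcal{A}(xx^*)$, where
$\mathcal{A}(X):=\{\varphi_j^*X\varphi_j\}_{j=1}^N$. The standard convex method of
reconstruction is PhaseLift~\cite{CSV}:
\begin{equation}
\label{eq.PL}
\text{minimize }\Tr X\quad\text{subject to}\quad X\succeq0,\quad
\mathcal{A}(X)=\mathcal{A}(xx^*).
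\end{equation}
Let $N_{\mathrm{inj}}(M)$ be the least size of an injective ensemble. Let
$N_{\mathrm{PL}}(M)$ be the least size of an ensemble for which $xx^*$ is the
unique solution of \eqref{eq.PL} for every $x$. Clearly
$N_{\mathrm{inj}}\leq N_{\mathrm{PL}}$.

Fickus, Mixon, Nelson and Wang~\cite{FMNW} gave an ensemble of $4M-4$ vectors
together with an algebraic procedure that recovers every signal. Bodmann and
Hammen~\cite{BH} had proved injectivity with the same count, which was then
conjectured to be optimal~\cite{BCMN}. Write $\alpha(n)$ for the binary digit sum
of $n$, and $\alpha:=\alpha(M-1)$. The closest results known to us are these:
\begin{itemize}
\item Generic ensembles of size $4M-4$ are injective, and
$N_{\mathrm{inj}}(M)=4M-4$ when $\alpha=1$~\cite{CEHV}.
\item $N_{\mathrm{inj}}(4)=11$~\cite{Vinzant,HK} and
$N_{\mathrm{inj}}(6)\leq19$~\cite{Kim}.
\item For $M>4$, Wang and Xu~\cite[Theorem~5.2]{WX}, building on~\cite{HMW}, proved
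\begin{equation}
\label{eq.WX}
N_{\mathrm{inj}}(M)\geq4M-2\alpha-2+\epsilon,
\end{equation}
where $\epsilon=1$ if $M$ is odd and $\alpha\equiv2\bmod4$, $\epsilon=2$ if $M$ is
odd and $\alpha\equiv3\bmod4$, and $\epsilon=0$ otherwise.
\item If Hermitian forms of arbitrary rank are allowed as measurements, then
$4M-3-\alpha$ of them suffice for injectivity, and one fewer for even $M>4$.
This comes from Milgram's bilinear maps~\cite{Milgram,HMW,WX}.
\item Random ensembles give $N_{\mathrm{PL}}(M)=O(M)$~\cite{CL}, and
Kech~\cite{Kech} proved $N_{\mathrm{PL}}(M)\leq5M-6$; see also~\cite{Chen}.
\end{itemize}

In Section~2, we prove that
\[
N_{\mathrm{PL}}(M)\leq4M-3-\alpha\qquad\text{for every }M\geq2
\]
(Theorem~\ref{thm.all}). This is smaller than the count of~\cite{FMNW} unless
$\alpha=1$, when no improvement is possible.

The rest of the paper doubles the saving in certain dimensions. Set
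\[
c_\alpha:=1,\,-1,\,-1,\,0\qquad\text{for}\qquad\alpha\equiv0,\,1,\,2,\,3\bmod4,
\]
respectively. Our main result (Theorem~\ref{thm.main}) is that for every $m$ with
$\alpha(m)\geq2$ and all sufficiently large $J$, the dimension $M=2^Jm+1$ satisfies
\[
N_{\mathrm{PL}}(M)=N_{\mathrm{inj}}(M)=4M-2\alpha+c_\alpha.
\]
Section~3 shows that repeated doubling of the dimension turns a continuous odd map
into intensity measurements, without losing the PhaseLift guarantee. Section~4
produces the odd map from classical results in homotopy theory. Section~5 proves
the lower bound, which exceeds \eqref{eq.WX} by $3$ when $\alpha\equiv0\bmod4$ and
by $1$ when $\alpha\equiv1\bmod4$. Our ensembles involve small parameters chosen by
compactness. We do not estimate their conditioning, or how large $J$ must be.

\section{PhaseLift from $4M-3-\alpha$ intensity measurements}

As in~\cite{Chen,Kech}, we study the signatures of the matrices in
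$\ker\mathcal{A}$. Call an ensemble \textit{exact} if $\Tr H>0$ for every nonzero
Hermitian $H\in\ker\mathcal{A}$ with at most one negative eigenvalue. Taking
$H=X-xx^*$ shows that \eqref{eq.PL} then recovers every $x$. Recovery is also stable.
By compactness, $\|H\|\leq C(\|\mathcal{A}(H)\|+\max\{\Tr H,0\})$ for all $H$ with
at most one negative eigenvalue. So if $\|b-\mathcal{A}(xx^*)\|\leq\eta$, every
trace minimizer over $\{X\succeq0:\|\mathcal{A}(X)-b\|\leq\eta\}$ is within $2C\eta$
of $xx^*$.

Put $n:=M-1$. Following~\cite{BH}, we view signals as complex polynomials of degree
at most $n$. We identify a matrix $H$ with the \textit{kernel}
$H(z,w)=\sum H_{ab}z^aw^b$, so that $pp^*=p(z)\bar p(w)$. Conjugation, $\re$ and
$\im$ act on coefficients, and degree bounds on kernels apply to each variable.
If $H$ is Hermitian, then $\re H$ is symmetric and $\im H$ is antisymmetric. Let
$P_n$ denote the real polynomials of degree at most $n$, and write
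$g\wedge h:=g(z)h(w)-h(z)g(w)$.

Intensities at $2n+1$ real points determine $H(z,z)$. Our remaining measurements
will concern $\im H$, while the objective will concern $\re H$. For example, take
$M=3$. The eight equations $H(z,z)=0$ and $\im H=0$ leave $H=s(z-w)^2$, whose
eigenvalues are $s,-s,-2s$. If $H\neq0$ and at most one of these is negative, then
$s<0$, and so the objective $H(i,-i)=-4s$ is positive.

To iterate this observation, we need two cones. Let $\mathcal{C}_n$ consist of the
products
\begin{equation}
\label{eq.rep}
H=K\cdot H_0,\qquad H_0=\sum_jq_jq_j^*-pp^*,\qquad H_0(z,z)=0,
\end{equation}
where $p$ and the $q_j$ have degree at most $d\leq n$, and $K$ is a positive
semidefinite kernel of degree at most $n-d$. Here the product is that of
polynomials. Let $X_n$ consist of the products $K\cdot(g\wedge h)$, where
$g,h\in P_d$ and $K$ is real and positive semidefinite of degree at most $n-d$.
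Let $\mathcal{C}_n'$ and $X_n'$ be the subsets of elements having such a
representation with $d<n$. The cones $X_n$ and $X_n'$ are closed and symmetric.
For $f=g+ih$ we have $ff^*-\bar f\bar f^*=-2i\,g\wedge h$, and so
$iX_n\subseteq\mathcal{C}_n$ and $iX_n'\subseteq\mathcal{C}_n'$.

The first lemma is the classical root-flipping description of ambiguities.

\begin{lemma}
\label{lem.pairs}
Suppose $H=pp^*-qq^*$ is nonzero, has degree at most $n$, and satisfies $H(z,z)=0$.
Then $H=-2i\,uu^*\cdot(g\wedge h)$ with $g,h\in P_{n-\deg u}$. In particular,
$\im H\in X_n\setminus\{0\}$.
\end{lemma}

\begin{proof}
Write $p=uf$ and $q=uf_1$ with $f,f_1$ coprime. Since $f\bar f=f_1\bar f_1$, the
polynomial $f_1$ is a unimodular multiple of $\bar f$. Now put $f=g+ih$, and note
that $\re(uu^*)$ is nonzero and positive semidefinite.
\end{proof}

A \textit{system} of length $k$ at level $n$ is a linear map $G$ from the real
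antisymmetric kernels of degree at most $n$ to $\R^k$. It is \textit{nonsingular}
if it has no zero in $X_n\setminus\{0\}$.

\begin{definition}
A system $G$ is \emph{realizable} if it is a limit of systems $TG_\Lambda$, where
$T\in GL_k(\R)$, $\Lambda$ is a linear functional on $\R[z,w]$, and
\[
G_\Lambda(Z):=\{\Lambda(z^aZ)\}_{a=0}^{k-1}.
\]
It is \emph{convex} if there are linear functionals $\gamma_1,\ldots,\gamma_s$ of
$\re H$ such that every nonzero $H\in\mathcal{C}_n$ with $G(\im H)=0$ satisfies one
of the following:
\begin{itemize}
\item[(i)] the $\gamma_j(H)$ are not all zero, and the first nonzero one is positive;
\item[(ii)] $H\in iX_n\setminus\mathcal{C}_n'$.
\end{itemize}
It is \emph{admissible} if it is both realizable and convex.
\end{definition}

Both properties are invariant under $GL_k(\R)$. A convex system has no zero
$Z\in X_n'\setminus\{0\}$, since $H=iZ$ would violate both (i) and (ii).
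The use of limits of rank-one forms in the next lemma is the idea behind border
rank~\cite{Bini}.

\begin{lemma}
\label{lem.realize}
A nonsingular admissible system of length $k$ at level $n$ yields an exact ensemble
of $N=2n+1+k$ vectors in $\C^{n+1}$.
\end{lemma}

\begin{proof}
Let $\mathcal{K}$ be the compact set of unit-norm Hermitian kernels with at most
one negative eigenvalue, and put $\mathcal{L}(H):=(H(z,z),G(\im H))$. By
nonsingularity, (i) holds on $\mathcal{K}\cap\ker\mathcal{L}$. Hence some linear
combination $\gamma$ of the $\gamma_j$ satisfies
\begin{equation}
\label{eq.positive}
\gamma>0\quad\text{on }\mathcal{K}\cap\ker\mathcal{L}.
\end{equation}
Indeed, induction on $s$ gives a combination $\gamma'$ that is positive on the
compact subset where $\gamma_1=0$, and then $\gamma_1+\delta\gamma'$ works for small
$\delta>0$. Condition \eqref{eq.positive} is open in $\mathcal{L}$, so we may assume
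$G=G_\Lambda$.

Pick distinct reals $t_1,\ldots,t_N$ and put $\kappa_j:=\prod_{l\neq j}(t_j-t_l)^{-1}$.
Then $\sum_j\kappa_jt_j^e=0$ for $0\leq e\leq N-2$. By Lagrange interpolation, there
are real functionals $\ell_j$ on $P_n$ with
$\Lambda(B)=\sum_j\kappa_j\ell_j(B(t_j,\cdot))$ whenever $\deg_zB<N$ and
$\deg_wB\leq n$. Extend them complex linearly, and take the measurements
\begin{equation}
\label{eq.measurements}
|p(t_j)+i\varepsilon\ell_j(p)|^2,\qquad j=1,\ldots,N.
\end{equation}
As linear functions of a Hermitian kernel, these are
\[
\mathcal{A}_j(H)=H(t_j,t_j)+2\varepsilon\ell_j\big((\im H)(t_j,\cdot)\big)+O(\varepsilon^2).
\]
As $\varepsilon\to0$, the first $2n+1$ of them tend to values that determine
$H(z,z)$. For $a<k$, the polynomial $z^aH(z,z)$ has degree at most $N-2$, and so
\[
\frac{1}{2\varepsilon}\sum_j\kappa_jt_j^a\mathcal{A}_j(H)\longrightarrow\Lambda(z^a\im H).
\]
Thus \eqref{eq.positive} holds with $\mathcal{A}$ in place of $\mathcal{L}$ for small
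$\varepsilon>0$.

The corresponding vectors $\varphi_j$ span, since otherwise some $\pm xx^*$ would
both lie in $\mathcal{K}\cap\ker\mathcal{A}$. After adding a large multiple of
$\sum_j\mathcal{A}_j$ to $\gamma$, we therefore have $\gamma(H)=\Tr(RHR^*)$ with $R$
invertible. The ensemble $\{(R^*)^{-1}\varphi_j\}$ is exact.
\end{proof}

We build admissible systems with two operations. A \textit{row form} is a functional
$Z\mapsto\ell(Z(0,\cdot))$ with $\ell$ linear.

\begin{lemma}
\label{lem.append}
Appending a row form to an admissible system gives an admissible system.
\end{lemma}

\begin{proof}
Convexity is clear. For realizability, it suffices to treat $G=G_\Lambda$. Put
\[
\Lambda'(B):=\varepsilon^{-1}\ell(B(0,\cdot))+\Lambda\big((B(z,w)-B(0,w))/z\big).
\]
Then $\varepsilon\Lambda'(Z)\to\ell(Z(0,\cdot))$ and $\Lambda'(z^{a+1}Z)=\Lambda(z^aZ)$.
\end{proof}

The second operation passes from level $m=\lfloor n/2\rfloor$ to level $n\geq1$.
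For antisymmetric $Z$ of degree at most $n$, define $F(Z)\in P_{n-1}$, and for any
kernel $B$, define $DB$ and $\iota B$, by
\[
Z(z,-z)=z\,F(Z)(z^2),\qquad (DB)_{ab}:=B_{2a,2b}+B_{2a+1,2b+1},\qquad
\iota B:=B(z^2,w^2).
\]
Note that $F(Z)(0)=-2Z_{01}$ is a row form and that $D(K\cdot\iota B)=DK\cdot B$.
If $K$ is nonzero and positive semidefinite, then so is $DK$, and $K(iy,-iy)$ is a
nonzero polynomial that is nonnegative for real $y$.

\begin{lemma}
\label{lem.halve}
If $Z\in X_n\setminus\{0\}$ and $F(Z)=0$, then $DZ\in X_m\setminus\{0\}$. If also
$n=2m$ and $DZ\notin X_m'$, then $Z=\iota DZ$ and $Z\notin X_n'$.
\end{lemma}

\begin{proof}
Take any representation $Z=K\cdot(g\wedge h)$ and move the common factor of $g,h$
into $K$. Since $K(z,-z)\neq0$, the function $h/g$ is even. By coprimality, $g$ and
$h$ are even, say $g\wedge h=\iota(g_1\wedge h_1)$. Then
$DZ=DK\cdot(g_1\wedge h_1)\in X_m\setminus\{0\}$. If $DZ\notin X_m'$, then
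$\max\{\deg g,\deg h\}=2m$, and for $n=2m$ this makes $K$ constant.
\end{proof}

Let $\mathcal{P}_{n-1}\subseteq P_{n-1}$ be the open set of polynomials of degree
$n-1$ whose roots are simple and negative. Given $A\in\mathcal{P}_{n-1}$ with roots
$-y_1^2,\ldots,-y_{n-1}^2$, a system $G$ of length $k\leq n$ at level $m$, and
$v\in\R^k$, define a system of length $k+n-1$ at level $n$ by
\begin{equation}
\label{eq.step}
G^{A,v}(Z):=\Big(\{F(Z)(-y_l^2)\}_{l=1}^{n-1},\ G(DZ)+F(Z)(0)\,v\Big).
\end{equation}
Its first $n-1$ entries vanish exactly when $F(Z)\in\R A$.

\begin{lemma}
\label{lem.step1}
If $G$ is realizable, then so is $G^{A,v}$.
\end{lemma}

\begin{proof}
By continuity, and after replacing $v$ by $T^{-1}v$, we may assume $G=G_\Lambda$.
Put $a(z):=(1+z)^{n-k}$, and define $\mu_l(Q):=\im(Q(iy_l)/a(iy_l))$ for
$Q\in P_{k+n-2}$. Suppose every $\mu_l(Q)$ vanishes. Then $Q(z)a(-z)-Q(-z)a(z)$ has
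degree at most $2n-2$ and vanishes at $0$ and every $\pm iy_l$, so it is zero. Thus
$Q/a$ is even with no finite pole other than $-1$, and so it is an even polynomial.
The common kernel of the $\mu_l$ therefore has basis $\{az^{2j}\}_{j<k}$, and the
$\mu_l$ are independent. Complete this to a basis of $P_{k+n-2}$ with polynomials
$Q_l$ dual to the $\mu_l$.

Choose a functional $\lambda$ on $\R[z]$ with $\lambda(z^{2j+1}A(z^2))=A(0)v_j$ for
$0\leq j<k$. Choose functionals $\Lambda_0,\Lambda_1$ on $\R[z,w]$ with
\[
\Lambda_0(B)=\sum_l\im\frac{B(iy_l,-iy_l)}{iy_l\,a(iy_l)},\qquad
\Lambda_1(a(z)B)=\Lambda(DB)+\lambda(B(z,-z)).
\]
Then $\Lambda_0(Q(z)Z)=\sum_l\mu_l(Q)F(Z)(-y_l^2)$. Hence
$\Lambda':=\Lambda_0+\varepsilon\Lambda_1$ satisfies
\[
\Lambda'(Q_lZ)\to F(Z)(-y_l^2),\qquad
\varepsilon^{-1}\Lambda'(az^{2j}Z)=\Lambda(z^jDZ)+\lambda\big(z^{2j+1}F(Z)(z^2)\big).
\]
The last term differs from $F(Z)(0)v_j$ by a functional of $F(Z)$ that vanishes at
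$A$, that is, by a combination of the $F(Z)(-y_l^2)$.
\end{proof}

The next lemma is the reason that the convex relaxation costs nothing.

\begin{lemma}
\label{lem.step2}
Suppose $G$ is convex, and either $n$ is even or $G$ is nonsingular. Then $G^{A,v}$
is convex.
\end{lemma}

\begin{proof}
We use the functionals $\gamma_0,\gamma_1\circ D,\ldots,\gamma_s\circ D$, where
\[
\gamma_0(H):=\sum_l(\re H)(iy_l,-iy_l).
\]
Let $H\in\mathcal{C}_n\setminus\{0\}$ satisfy $G^{A,v}(\im H)=0$, so that
$F(\im H)=\lambda A$ for some $\lambda\in\R$. Take any representation \eqref{eq.rep}.
Without increasing $d$, we may assume that $p$ and the $q_j$ have no common root and
have maximum degree $d$. Since $|p|^2=\sum|q_j|^2$ on $\R$, we have $\deg p=d$. Put
\[
e(y):=H(iy,-iy)=(\re H)(iy,-iy)-\lambda yA(-y^2).
\]
The two terms on the right are the even and odd parts of $e$. Since $H(z,z)=0$, we
have $e(0)=0$ and $\deg e\leq2n-1$.

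For a polynomial $q$, write $q[y]$ for the column vector $(q(iy),q(-iy))$. The identity
$H_0(z,z)=0$ gives
\begin{equation}
\label{eq.two}
\sum_jq_j[y]q_j[y]^*-p[y]p[y]^*
=\begin{bmatrix}H_0(iy,-iy)&0\\0&H_0(-iy,iy)\end{bmatrix}.
\end{equation}
The left side has at most one negative eigenvalue, so $e(y)$ and $e(-y)$ are never
both negative. At $y=y_l$ they are equal, and hence $\gamma_0(H)=\sum_le(y_l)\geq0$.
If $\gamma_0(H)>0$, then (i) holds. Otherwise the even part of $e$ has degree at most
$2n-2$ and vanishes at $0$ and every $\pm y_l$. In that case $e(y)=-\lambda yA(-y^2)$,
and we distinguish two cases.

\emph{Case $\lambda=0$.} Here \eqref{eq.two} vanishes for all $y$, so each $q_j[y]$ is
a multiple of $p[y]$, and each $q_j/p$ is even. As there is no common root, $p$ and
the $q_j$ are even. Thus $H_0=\iota H_1$, and $DH=DK\cdot H_1$ is a nonzero element of
$\mathcal{C}_m$ with $G(\im DH)=0$. If $DH$ satisfies (i), then so does $H$. If $DH$
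satisfies (ii), then $G$ is singular, so $n=2m$, and $DH\notin\mathcal{C}_m'$ forces
$d=n$. Then $K$ is constant and $H=\iota DH\in iX_n$. Since the representation was
arbitrary, $H\notin\mathcal{C}_n'$.

\emph{Case $\lambda\neq0$.} Here $e$ has $2n-1$ sign changes. But $K(iy,-iy)\geq0$, and
$H_0(iy,-iy)$ has degree at most $2d-1$. So $d=n$ in every representation, that is,
$H\notin\mathcal{C}_n'$, and we may take $K=1$. The matrix \eqref{eq.two} vanishes at
each $y_l$. Hence each $q_j[y_l]$ is a multiple of $p[y_l]$, and $p[y_l]\neq0$ because
there is no common root. Comparing roots and degrees gives
\[
q_j(z)p(-z)-q_j(-z)p(z)=\mu_j\,zA(z^2),\qquad\mu_j\in\C.
\]
If every $\mu_j$ were zero, then every $q_j/p$ would be even, and $H(z,z)=0$ would
give $H(z,-z)=0$. So we may assume $\mu_1\neq0$.

The function $(q_j-\mu_jq_1/\mu_1)/p$ is even and is finite at $\infty$. If it had a
pole $\zeta$, then $z^2-\zeta^2$ would divide $p$, and hence $zA(z^2)$. This would give
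$\zeta=\pm iy_l$ and $p[y_l]=0$ for some $l$. So the function is constant, and every
$q_j$ lies in the span of $p$ and $q_1$. Thus $H$ has rank at most $2$, and it is
indefinite because $H(z,z)=0$. Lemma~\ref{lem.pairs} applies, with $u$ constant since
$H\notin\mathcal{C}_n'$. This proves (ii).
\end{proof}

Let $G$ be admissible and satisfy the hypothesis of Lemma~\ref{lem.step2}, and let
$\rho$ be a row form at level $n$. Appending $F(Z)(0)-\rho(Z)A(0)$ to $G^{A,0}$ shows
that
\begin{equation}
\label{eq.feed}
Z\mapsto\big(F(Z)-\rho(Z)A,\ G(DZ)\big)
\end{equation}
is an admissible system of length $k+n$.

\begin{theorem}
\label{thm.all}
At every level $n$ there is a nonsingular admissible system of length $2n-\alpha(n)$.
Consequently, for every $M\geq2$ there is an exact ensemble of $4M-3-\alpha(M-1)$
vectors in $\C^M$.
\end{theorem}

\begin{proof}
Start from the empty system at level $0$, where $\mathcal{C}_0=\{0\}$, and apply
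\eqref{eq.feed} repeatedly with $\rho=0$. Lemma~\ref{lem.halve} shows that
nonsingularity is preserved. The length is
$\sum_{j\geq0}\lfloor n/2^j\rfloor=2n-\alpha(n)$, so the condition $k\leq n$ holds at
each step. Now apply Lemma~\ref{lem.realize}.
\end{proof}

The construction can be summarized as follows.

\medskip\noindent\textbf{Measurement design}
\begin{itemize}
\item Form the system $(F(Z),F(DZ),F(D^2Z),\ldots)$ and its objective $\gamma$.
\item Approximate the system by some $TG_\Lambda$, using Lemmas~\ref{lem.append}
and~\ref{lem.step1}.
\item Take the measurements \eqref{eq.measurements}, and change coordinates so that
the objective becomes the trace.
\end{itemize}
\noindent\textbf{Phase retrieval procedure}
\begin{itemize}
\item Solve \eqref{eq.PL} and factor the solution as $xx^*$.
\end{itemize}

\section{From odd maps to intensity measurements}

To save more measurements, we would like to use nonlinear equations on $X_m$. This
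section shows that linear equations at a higher level can imitate them.

Let $S(X_n)$ be the set of elements of $X_n$ whose coefficient vector has unit norm.
The \textit{zero set} of a system will mean its set of zeros in $S(X_n)$. Put
$\Omega_n:=S(X_n)\setminus X_n'$. This set is open in $S(X_n)$, and it is an open
subset of the $(2n-2)$-dimensional Grassmannian of oriented planes in $P_n$. Each
$Z\in\Omega_n$ can be written uniquely as
\begin{equation}
\label{eq.normal}
Z=g\wedge h,\qquad g(0)=1,\quad h(0)=0,\quad g\perp h,
\end{equation}
where orthogonality refers to coefficient vectors. Here $h=Z(0,\cdot)$, and $g,h$ are
coprime with maximum degree $n$. Zero sets of admissible systems lie in $\Omega_n$,
and $\iota(\Omega_n)\subseteq\Omega_{2n}$ by Lemma~\ref{lem.halve}.

Call a closed symmetric subset of $S(X_n)$ \textit{$\nu$-small} if it has a continuous
odd map to $\R^\nu\setminus\{0\}$. By Tietze's theorem and antisymmetrization, such a
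map extends to a neighborhood of the set.

\begin{lemma}
\label{lem.lift}
If $S(X_m)$ is $\nu$-small, then at some level $n=2^jm$ there is an admissible system
of length $2(n-m)$ whose zero set is $\nu$-small.
\end{lemma}

\begin{proof}
We maintain an admissible system $(G',G'')$ for which the zero set of $G'$ alone is
$\nu$-small. At level $m$, let $G'$ be empty and let $G''$ come from
Theorem~\ref{thm.all}. If $G''=(\psi,G''')$ with $\psi$ a single functional, double
the level and replace $G'$ and $G''$ by
\[
\Big(\{F(Z)(-y_l^2)\}_l,\ G'(DZ),\ F(Z)(0)-\varepsilon\psi(DZ)\Big)
\qquad\text{and}\qquad G'''(DZ).
\]
For $\varepsilon>0$, these together form an instance of \eqref{eq.step} with one entry
rescaled, so the new system is admissible. For $\varepsilon=0$, a zero $Z$ of the new
$G'$ has $F(Z)=0$. By Lemma~\ref{lem.halve}, $DZ/\|DZ\|$ then lies in the zero set of
the old $G'$. So the zero set of the new $G'$ is $\nu$-small for $\varepsilon=0$, and
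by compactness also for small $\varepsilon>0$. Repeat until $G''$ is empty. The length
of $G'$ is then $2m+4m+\cdots+n=2(n-m)$.
\end{proof}

The advantage of working in $\Omega_n$ is that the Sylvester map
$(\beta,\beta')\mapsto g\beta-h\beta'$ is a bijection $P_{n-1}^2\to P_{2n-1}$ there.
Define $\sigma_Z\colon P_{2n-1}\to P_{n-1}$ by
\[
\sigma_Z(g\beta-h\beta'):=\beta.
\]
This operator is continuous in $Z$. It does not change if $h$ is rescaled or a
multiple of $h$ is added to $g$.

Moreover, $\sigma_Z$ determines $\pm Z$. Its kernel $hP_{n-1}$ determines $h$ up to
scale. If $g_1\wedge h$ gives the same operator, then
$(g-g_1)P_{n-1}\subseteq hP_{n-1}$, and so $g-g_1\in\R h$.

\begin{lemma}
\label{lem.simulate}
Suppose an admissible system of length $k\leq2n_0$ at level $n_0$ has a $\nu$-small zero
set $V$. Then at some level $n=2^jn_0$ there is a nonsingular admissible system of
length $k+2(n-n_0)+\nu$.
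\end{lemma}

\begin{proof}
Say that a finite family of continuous odd functions $f_a$ on $V$ is \textit{attainable
at depth $j$} if the following holds for every $\eta>0$. There are an admissible system
of length $k+2(n-n_0)$ at level $n=2^jn_0$, and row forms $\rho_a$, such that for each
$Z'$ in the zero set, some $Z\in V$ satisfies
\[
\|Z'-\iota^jZ\|<\eta\qquad\text{and}\qquad|\rho_a(Z')-f_a(Z)|<\eta\quad\text{for all }a.
\]
Linear combinations can be added to an attainable family. The coefficients $h_a$ of
$h=Z(0,\cdot)$ are attainable at every depth, by \eqref{eq.feed} with $\rho=0$ and
Lemma~\ref{lem.halve}.

Let $s(Z)$ be a matrix entry of $\sigma_Z$. We claim that if $\{f_a\}$ is attainable at
a depth $j$ with $b:=2^j\geq2n_0$, then $\{f_a\}\cup\{sf_1\}$ is attainable at depth
$j+1$.

Write $A\in\mathcal{P}_{2n-1}$ as $\sum_{r<b}z^rA_r(z^b)$ with $A_r\in P_{2n_0-1}$. Since
$\mathcal{P}_{2n-1}$ is open, we can choose $A$ so that the $A_r$ span $P_{2n_0-1}$. We
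have $\sigma_{\iota^jZ}(A)=\sum_rz^r(\sigma_ZA_r)(z^b)$. Hence there is a linear
functional $\lambda$ with $\lambda(\sigma_{\iota^jZ}(A))=s(Z)$ on $V$.

Take a system $G$ and row forms $\rho_a$ at depth $j$ with tolerance $\eta'$. At level
$2n$, write $Z(0,w)=h^{\mathrm e}(w^2)+wh^{\mathrm o}(w^2)$. Let $\rho_a'$ be the row
form obtained by applying the functional that defines $\rho_a$ to $h^{\mathrm e}$.
Consider the admissible system
\[
\big(F(Z)-\varepsilon\rho_1'(Z)A,\ G(DZ)\big).
\]
By Lemma~\ref{lem.halve}, its zeros $Z_\varepsilon$ accumulate as $\varepsilon\to0$ only
at points $\iota Z'$ with $Z'$ in the zero set of $G$. Write $Z_\varepsilon=g\wedge h$ as
in \eqref{eq.normal}, and split $g$ in the same way as $h$. The first equation reads
\begin{equation}
\label{eq.sylvester}
F(Z_\varepsilon)=-2(g^{\mathrm e}h^{\mathrm o}-h^{\mathrm e}g^{\mathrm o})
=\varepsilon\rho_1'(Z_\varepsilon)A.
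\end{equation}
Along a sequence with $Z_\varepsilon\to\iota Z'$, we have
$g^{\mathrm e}\wedge h^{\mathrm e}\to Z'$, and therefore
\[
\rho_a'(Z_\varepsilon)\to\rho_a(Z'),\qquad
-2\varepsilon^{-1}\lambda(h^{\mathrm o})\to\lambda(\sigma_{Z'}(A))\,\rho_1(Z').
\]
Both left sides are row forms. Taking first $\eta'$ and then $\varepsilon$ small proves
the claim.

It follows that any finite family of functions $\sum_aQ_ah_a$ is attainable at some
depth, where the $Q_a$ are polynomials in the entries of $\sigma_Z$. These entries
separate the points of $V/\{\pm1\}$. Every continuous odd function $f$ on $V$ equals
$\sum_a(fh_a/\|h\|^2)h_a$, and the coefficients here are even functions. By the
Stone--Weierstrass theorem, an attainable family therefore approximates the given odd
map $V\to\R^\nu\setminus\{0\}$ closely enough to have no common zero. For small $\eta$,
the corresponding $\nu$ row forms have no common zero on the zero set of the system.
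Append them by Lemma~\ref{lem.append}.
\end{proof}

\begin{theorem}
\label{thm.transfer}
Suppose $S(X_m)$ is $\nu$-small, where $\nu\leq2m$. Then for all large $J$ and $n=2^Jm$,
there is an exact ensemble of $4n+1-2m+\nu$ vectors in $\C^{n+1}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem.lift} and~\ref{lem.simulate} give a nonsingular admissible system of
length $2(n-m)+\nu\leq2n$ for one value of $J$. Applying \eqref{eq.feed} with $\rho=0$
gives one for every larger $J$. Now use Lemma~\ref{lem.realize}.
\end{proof}

\section{PhaseLift from $4M-2\alpha+c_\alpha$ intensity measurements}

Fix $m$ with $\alpha=\alpha(m)\geq2$, and put $r:=2\alpha-4-c_\alpha$. For
$\alpha=2,3,4,\ldots$, the values of $r$ are $1,2,3,7,9,10,11,15,\ldots$. We will show
that $S(X_n)$ is $(2n-1-r)$-small for $n=2^Jm$ and large $J$. We first review the
topology that we need.

For a space $V$ with a free involution, let $\overline V$ be the quotient and $L$ the
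associated real line bundle. Odd maps $V\to\R^k$ are the same as sections of $kL$. Let
$\mathcal{B}_t(\overline V)$ be the bordism group of closed $t$-manifolds $W$ with a map
to $\overline V$ and a stable isomorphism $TW\oplus\R\cong(t+1)L$. Cutting by a generic
section of $(T-t)L$ gives a natural map
$\mathcal{B}_T(\overline V)\to\mathcal{B}_t(\overline V)$, which sends $[\RP^T]$ to
$[\RP^t]$. By the Pontryagin--Thom construction,
$\mathcal{B}_t:=\mathcal{B}_t(\RP^\infty)$ is the finite group
$\pi_{-1}(\RP^\infty_{-t-1})$. We use four published results.

\begin{itemize}
\item[(T1)] (Lin~\cite{Lin}.) The group $\varprojlim\mathcal{B}_t$ is the group of
$2$-adic integers. The sequence $([\RP^t])_t$ is nonzero in
$\mathcal{B}_0=\mathbb{Z}/2$, so it is a topological generator. By finiteness, for each
$t$ there is therefore $T>t$ such that the image of $\mathcal{B}_T$ in $\mathcal{B}_t$
is generated by $[\RP^t]$.

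\item[(T2)] (Mahowald and Ravenel~\cite{MR}; see also~\cite{Landweber,GI}.) The root
invariant of $2^{\alpha-1}$ lies in the $r$-stem. For $\alpha\equiv0,1\bmod4$, it contains
the element of order two in the image of the $J$-homomorphism. In our notation,
$2^{\alpha-1}[\RP^t]=0$ for $t<r$, and for $\alpha\equiv0,1\bmod4$ we have
$2^{\alpha-1}[\RP^r]=[\Sigma]$. Here $\Sigma$ is a framed manifold representing that
element, mapped to a point.

\item[(T3)] (Segal~\cite{Segal}.) Consider maps of the Riemann sphere that fix $0$,
commute with conjugation, have degree $n$, and have degree $0$ on the real circle. The
inclusion of the rational such maps into the continuous ones induces isomorphisms on
$\pi_k$ for $k<n/2$.

\item[(T4)] (Koschorke~\cite{Koschorke}.) Let a section of a bundle of rank $b-t$ over a
compact $b$-manifold be transverse to zero and nonzero on the boundary, with $b\geq2t+3$.
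If its zero set, with the induced normal structure, is null-bordant over the manifold,
then the boundary values extend to a nowhere-zero section.
\end{itemize}

In the notation \eqref{eq.normal}, the map
$(\delta g,\delta h)\mapsto g\,\delta h-h\,\delta g$ identifies $T_Z\Omega_n$ with
$P_{2n}/\operatorname{span}\{g^2,gh,h^2\}$. The involution $(g,h)\mapsto(g,-h)$ acts on
this copy of $P_{2n}$ by $-1$. Hence
\begin{equation}
\label{eq.tangent}
T\overline\Omega_n\oplus\R\oplus2L\cong(2n+1)L.
\end{equation}

Let $f$ be a continuous odd map from the antisymmetric kernels of degree at most $n$ to
$\R^{2n-2-t}$, homogeneous of degree one. Call $f$ \textit{$t$-regular} if its zeros in
$S(X_n)$ lie in $\Omega_n$, it is smooth near them, and $f|_{\Omega_n}$ is transverse to
$0$. By \eqref{eq.tangent}, its zero set $W_f\subseteq\overline\Omega_n$ defines a class
$[W_f]\in\mathcal{B}_t(\overline\Omega_n)$, which is the class appearing in (T4).

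If $f$ is $t$-regular, then so is $(F(Z),f(DZ))$ at level $2n$, and its zero set is
$\iota W_f$. This follows from Lemma~\ref{lem.halve} and the formula for $F$ in
\eqref{eq.sylvester}. The next lemma shows that such doublings remove the topology of
$\Omega_n$.

\begin{lemma}
\label{lem.contract}
For $k\geq0$, every map $S^k\to\Omega_n$ becomes null-homotopic in $\Omega_{2^jn}$ after
composition with $\iota^j$, for some $j$.
\end{lemma}

\begin{proof}
Send $Z$ to the rational function $\phi=h/g$ given by \eqref{eq.normal}. Let $\mathcal{E}$
be the space of maps of the Riemann sphere that fix $0$ and commute with the conjugation
$c$. Then $\iota$ corresponds to precomposition with $z^2$ on $\mathcal{E}$.

The map $z^2$ has degree $0$ on the real circle. It is therefore homotopic in $\mathcal{E}$
to a map $s$ that sends the real circle to $0$ and has degree one on each hemisphere.
Precomposition with $s$ factors as $\mathcal{E}\to\operatorname{Map}_*(S^2,S^2)\to\mathcal{E}$.
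The first arrow forgets the symmetry. The second sends $\psi$ to the map that equals
$\psi s$ on the upper hemisphere and $c\psi cs$ on the lower one.

Composing these two arrows in the other order sends $\psi$ to the loop sum $\psi+c\psi c$.
For $k\geq1$, precomposition with $c$ acts as $-1$ on $\pi_{k+2}(S^2)$. Postcomposition
with $c$ acts as $+1$, because $c$ lifts through the Hopf map to a map of $S^3$ of degree
one. So this composite vanishes on $\pi_k$, and hence so does $\iota^2$. The case $k=0$
holds because the based maps of degree $n$ form a connected space.

Now take $j\geq2$ with $n':=2^jn>2k+4$. By (T3), our sphere contracts among the coprime
pairs of degree $n'$ for which $h/g$ has degree $0$ on the real circle. It remains to avoid
$X_{n'}'$. Suppose such a pair satisfies $g\wedge h=K\cdot(g_1\wedge h_1)$, with $g_1,h_1$
coprime of degree $d<n'$.

If $d=1$, the Wronskian of $g$ and $h$ is a nonzero multiple of $K(z,z)\geq0$. Then $h/g$ is
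monotone on the real circle, which contradicts degree $0$. So $d\geq2$. The function $h/g$
is constant on the fibers of $h_1/g_1$, so it is a real rational function of $h_1/g_1$ of
degree $n'/d\geq2$. Such planes form a semialgebraic set of dimension at most
$(2d-2)+(2n'/d-2)\leq n'$. Its codimension is at least $n'-2>k+1$, and so general position
moves the null-homotopy into $\Omega_{n'}$.
\end{proof}

We now compute $[W_f]$. The $K$-theory calculation in the proof is in the spirit of the
nonembedding theorem of Atiyah and Hirzebruch~\cite{AH}.

\begin{lemma}
\label{lem.class}
There is $T>2\alpha+1$ with the following property. For all large $J$ and $n=2^Jm$, there
are an odd map $\theta\colon S^{T+1}\to\Omega_n$ and an odd multiple $d$ of $2^{\alpha-1}$
such that, for each $0\leq t\leq2\alpha+1$, some $t$-regular $f$ satisfies
\[
[W_f]=d\,\theta_*[\RP^t].
\]
\end{lemma}

\begin{proof}
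Take $T$ from (T1) for $t=2\alpha+1$. Start with the system of Theorem~\ref{thm.all} at
level $m$, and double the level $T+2-\alpha$ times using \eqref{eq.step} with $v=0$. This
gives a convex system of length $2n-2-T$. A small generic linear perturbation of it is
$T$-regular.

Map its zero set in $\Omega_n$ equivariantly to $S^{T+1}$. Extend the inclusion of the zero
set over the mapping cylinder, one pair of cells at a time, doubling the level as
Lemma~\ref{lem.contract} requires. For all large $J$, we obtain a $T$-regular map whose
zero set factors up to homotopy through a map $\theta\colon\RP^{T+1}\to\overline\Omega_n$
induced by an odd map. Since $\mathcal{B}_t(\RP^{T+1})=\mathcal{B}_t$ for $t\leq T$,
appending generic linear forms and applying (T1) gives the formula for some integer $d$.
It remains to find the power of $2$ in $d$. Fix $t=2\alpha+1$ and the corresponding $f$.

Let $Y$ be the manifold of unit-norm kernels $B=x(z)y(w)$, where $x,y$ are complex
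polynomials of degree at most $n$ and $y(0)=0$. It is a circle bundle over
$Q:=\CP^n\times\CP^{n-1}$, and it carries the involution $B\mapsto-B$. Consider the odd
equations
\begin{equation}
\label{eq.Y}
\im B(z,z)=0,\qquad\re\Tr B=0,\qquad f(Z)=0,
\end{equation}
where $Z:=\re(B(z,w)-B(w,z))$. Their number is $2n+1+(2n-2-t)=2k$, with $k:=2n-\alpha-1$.

The first equation gives $x=ug$ and $y=\bar uh$ with $g,h$ real and coprime, so
$Z=\re(uu^*)\cdot(g\wedge h)$. The second rules out that $g$ and $h$ are both constant, so
$Z\neq0$. The third then forces $u$ to be constant. Embed $\Omega_n$ in $Y$ by sending
$g\wedge h$ to a positive multiple of $g(z)h(w)$. By the bijectivity of the Sylvester map,
the first two equations of \eqref{eq.Y} cut out this copy of $\Omega_n$ transversally in a
neighborhood of it. Thus $W_f$ is the transverse zero set of a section of $k(L\otimes\C)$
over $\overline Y$. The manifold $\overline Y$ is stably complex, and so is the virtual
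bundle
\[
T\overline\Omega_n-(2n-2-t)L=(T\overline Y-k(L\otimes\C))|_{\overline\Omega_n}.
\]
This gives a spin$^c$ structure to every manifold and bordism defining
$\mathcal{B}_t(\overline\Omega_n)$.

The assignment $B\mapsto B(z,z)/z$ defines a map $\overline Y\to\RP^{4n-1}$. With
$\omega:=L\otimes\C$, we have
\[
K^0(\RP^{4n-1})=\mathbb{Z}[\omega]/\big(\omega^2-1,\,(1-\omega)^{2n}\big).
\]
For a closed odd-dimensional spin$^c$ manifold over $\RP^{4n-1}$, push forward $1$ and set
$\omega=-1$. This defines a bordism invariant $\chi\in\mathbb{Z}/2^{2n}$. Passing to the zero
set of a section of $k\omega$ multiplies $\chi$ by $2^k$, so $\chi(W_f)=2^k\chi(\overline Y)$.

The map $\RP^t\to\RP^{4n-1}$ induced by $\theta$ is homotopic to the linear inclusion, whose
image is also the zero set of a section of $k\omega$. A change of spin$^c$ structure on
$\RP^t$ multiplies the push-forward by $\pm1$ or $\pm\omega$. Hence
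$\chi(\theta_*[\RP^t])=\pm2^k$, and so
\[
d\equiv\pm\chi(\overline Y)\bmod2^{\alpha+1}.
\]

Finally, $\overline Y\to\RP^{4n-1}$ is the pullback of the multiplication map
$\pi\colon Q\to\CP^{2n-1}$ along $\RP^{4n-1}\to\CP^{2n-1}$. The Hilbert series of $Q$ is
\[
\sum_{j\geq0}\binom{n+j}{n}\binom{n-1+j}{n-1}q^j
=\frac{\sum_a\binom na\binom{n-1}aq^a}{(1-q)^{2n}}.
\]
Classes in $K^0(\CP^{2n-1})$ are determined by their Hilbert polynomials, so Riemann--Roch
gives $\pi_!(1)=\sum_a\binom na\binom{n-1}a[\mathcal{O}(-a)]$. The bundle $\mathcal{O}(-1)$
pulls back to $\omega$. Since $n$ is even,
\[
\chi(\overline Y)=\sum_a(-1)^a\binom na\binom{n-1}a
=[q^n]\,(1+q)(1-q^2)^{n-1}=\pm\frac12\binom n{n/2}.
\]
By Kummer's theorem, this is an odd multiple of $2^{\alpha-1}$. Hence so is $d$.
\end{proof}

\begin{theorem}
\label{thm.upper}
For all large $J$ and $M=2^Jm+1$, there is an exact ensemble of $4M-2\alpha+c_\alpha$
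vectors in $\C^M$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.class} at a large level $n_1=2^{J_1}m$ with $t=r-1$. By (T2),
$[W_f]=0$. Apply (T4) to a compact submanifold of $\overline\Omega_{n_1}$ of codimension zero
that contains $W_f$ and the image of a null-bordism in its interior. This removes the zeros
of $f$, so $S(X_{n_1})$ is $(2n_1-1-r)$-small. Theorem~\ref{thm.transfer}, with $n_1$ in place
of $m$, gives an exact ensemble of size $4(M-1)-r=4M-2\alpha+c_\alpha$.
\end{proof}

\section{The minimum number of intensity measurements}

We now show that these ensembles are as small as injectivity allows. The argument uses the
fact that a rank-one measurement vanishes on a complex hyperplane. Huang and Kim~\cite{HK}
combined the same fact with a Pontryagin class to settle $M=4$.

\begin{theorem}
\label{thm.main}
Let $\alpha=\alpha(m)\geq2$. For all sufficiently large $J$, the dimension $M=2^Jm+1$
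satisfies
\[
N_{\mathrm{PL}}(M)=N_{\mathrm{inj}}(M)=4M-2\alpha+c_\alpha.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.upper}, only the lower bound on $N_{\mathrm{inj}}$ remains. For
$\alpha\equiv2,3\bmod4$, it is \eqref{eq.WX}. So let $\alpha\equiv0,1\bmod4$, in which case
$r\equiv3\bmod4$. Put $n=M-1$, and suppose that some ensemble of $4n-1-r$ vectors is
injective.

Give the signal space the inner product $\int_0^1p\bar q$. Let $\mathcal{F}$ be the
$(4n-2)$-manifold of kernels $pp^*-qq^*$ with $p,q$ orthonormal, with the involution
$H\mapsto-H$. After a linear change of coordinates, the ensemble is a Parseval frame whose
first measurement is a positive multiple of $|p(0)|^2$. The measurements then sum to zero on
$\mathcal{F}$. Dropping the last one gives an odd map without zeros,
\[
(H(0,0),\psi_1)\colon\mathcal{F}\to\R\times\R^{4n-3-r}.
\]

Take the $r$-regular map $f$ of Lemma~\ref{lem.class}. Since $\int_0^1H(z,z)\,dz=0$ on
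$\mathcal{F}$, the pair $(H(z,z),f(\im H))$ can be written as an odd map $(H(0,0),\psi_0)$
with the same target. Embed $\Omega_n$ in $\mathcal{F}$ by sending $Z$ to a positive multiple
of $iZ$. By Lemma~\ref{lem.pairs}, the zero set of this map in $\overline{\mathcal{F}}$ is
$W_f$. It is transverse, because at $p=g+ih$ and $q=\bar p$ the variation of $p\bar p$ is
$2(g\,\delta g+h\,\delta h)$, which ranges over all of $P_{2n}$.

The zero set of a generic homotopy between the two maps is a manifold
$B_1\subseteq\overline{\mathcal{F}}\times[0,1]$ with boundary $W_f$. By Lemma~\ref{lem.class}
and (T2), there is also a bordism $B_2$ over $\overline\Omega_n$ from $W_f$ to $\Sigma$. Their
union $B$ has boundary $\Sigma$, which maps to a point. The stable tangent bundle of $B$ is
pulled back from
\[
\xi:=T\overline{\mathcal{F}}-(4n-2-r)L,
\]
compatibly with the framing of $\Sigma$.

To compute $\xi$, let $U$ be the complex plane bundle given by the range of $H$, and let $E$
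be the oriented rank-three bundle of its traceless Hermitian endomorphisms. Then
$\overline{\mathcal{F}}$ is the projectivization of $E$ over the complex Grassmannian. The
Grassmannian has tangent bundle $(n+1)U^*-2(\R\oplus E)$, and the cross product identifies
the vertical tangent bundle with $E-L$. So, stably,
\[
\xi=(n+1)U^*-E-(4n-1-r)L.
\]
We have $w_2(E)=w_2(U)$, $n$ is even, and $4$ divides $4n-1-r$. Hence $\xi$ is spin. In
particular, $B$ defines a class $\beta\in H_{r+1}(\overline{\mathcal{F}};\mathbb{Z})$.

The real $e$-invariant of a framed $r$-manifold is, up to sign, the relative $\hat A$-number
of a spin null-bordism, halved when $r\equiv3\bmod8$~\cite{AS}. It is injective on the image of
the $J$-homomorphism~\cite{Adams,Quillen}, so its value on $\Sigma$ is $\frac12$. Therefore
\begin{equation}
\label{eq.e}
\kappa\,\langle\hat A(\xi),\beta\rangle\equiv\tfrac12\bmod\mathbb{Z}
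\qquad\text{for some }\kappa\in\{1,\tfrac12\}.
\end{equation}

Next, we claim that $c_2(U)\cap\beta$ is rationally zero. Evaluation at $0$ is a transverse
section of $U^*$. Its zero set is $\overline{\mathcal{F}}_0$, where
$\mathcal{F}_0:=\{p(0)=q(0)=0\}$. This set misses $\overline\Omega_n$. Choosing the homotopy to
be transverse on $\overline{\mathcal{F}}_0\times[0,1]$ as well, we see that $c_2(U)\cap\beta$ is
represented by the closed manifold $C:=B_1\cap(\overline{\mathcal{F}}_0\times[0,1])$.

The double cover of $C$ is the zero set of a map
$\mathcal{F}_0\times[0,1]\to\R\times\R^{4n-3-r}$. Since $H(0,0)$ vanishes identically on
$\mathcal{F}_0$, neither $\psi_0$ nor $\psi_1$ has a zero there. We can therefore deform the first
component of this map to the constant $1$ without creating zeros at either end. So the double
cover of $C$ is null-homologous, which proves the claim.

Let $x_1,x_2$ be the Chern roots of $U$, and put $a(x):=(x/2)/\sinh(x/2)$. In rational
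cohomology,
\[
\hat A(\xi)=\frac{(a(x_1)a(x_2))^{n+1}}{a(x_1-x_2)}\equiv a(c_1(U))^n\bmod c_2(U).
\]
By the claim, $\langle\hat A(\xi),\beta\rangle$ is an integer multiple of the coefficient of
$x^{(r+1)/2}$ in $a(x)^n$. This coefficient is a fixed rational polynomial in $n$ with no
constant term. For $n=2^Jm$ and large $J$, it therefore has even numerator and odd
denominator. This contradicts \eqref{eq.e}.
\end{proof}

For a general dimension, \eqref{eq.WX} and Theorem~\ref{thm.all} place both
$N_{\mathrm{inj}}(M)$ and $N_{\mathrm{PL}}(M)$ between $4M-2\alpha-2$ and $4M-\alpha-3$ when
$M>4$. Convex recovery thus costs fewer than $\log_2M$ additional measurements, and in the
dimensions of Theorem~\ref{thm.main} it costs none. We leave open whether
$N_{\mathrm{PL}}(M)=N_{\mathrm{inj}}(M)$ for every $M$.

\end{document}
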